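\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tm}{\mathsf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Msep}{\mathcal{M}_{\mathrm{sep}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\title{Latent-State Treatment Effects Without Learning the States:\\
Minimax Rates for Well-Conditioned Hidden Markov Models}
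\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects within latent states can be estimated by fitting a hidden Markov model (HMM) to pre-treatment behavior and unmixing an experiment with the fitted posteriors. We determine how much data the effects themselves require. Consider a randomized experiment with $n$ units and bounded outcomes, and $M$ logged pre-treatment days in total, training histories included. Histories follow a mixing, well-conditioned HMM with at most $K$ states and unknown emission distributions on $d$ symbols, and they modify the effect only through the current state. When $M\le c_0d$, the minimax error for $K$ separated state effects has exact order
\[
\zeta=\min\Bigl\{1,\ n^{-1/2}\bigl(d^2/(nM)\bigr)^{K-1}\Bigr\}.
\]
Without separation, the minimax Wasserstein error for the distribution of state effects has order $\zeta^{1/(2K-1)}$. When $M\ge C_0d$, both have order $n^{-1/2}$. Constants depend only on $K$ and the regularity bounds, and we do not locate the transition between $c_0d$ and $C_0d$. With histories of bounded length and no training sample, the effects are estimable if and only if $n\gg d^{1-1/(4K-3)}$. Yet for $n\ll d$ there are models in which no rule classifies a new unit appreciably better than chance. Our estimator for this regime counts chains of units that share symbols and never forms a posterior. The rates $\zeta$ and $n^{-1/2}$ are also minimax for the average effect when the state confounds treatment, provided that the state alone determines the propensity and both mean outcomes.
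\end{abstract}

\section{Introduction}

A recommendation may help a viewer who is looking for something new and do nothing for one who is replaying an old favorite. Such states are not recorded, so the analyst must infer them from behavior. \citet{lan} give a method for doing this. They train an HMM on $N$ histories, compute state posteriors for $n$ experimental units, and solve a linear system for the state effects. An orthogonal correction makes the HMM's estimation error enter only at second order. Their theory takes the HMM to have fixed dimension and to be consistently estimated, and their simulations explore how accuracy depends on $n$ and $N$.

What is the best possible dependence on these two sample sizes, and must the HMM be learned at all? The question matters when behavior is recorded in detail. A day's record might be a title, a query or a combination of diagnosis codes. With $d$ possible records, learning even a two-state HMM takes on the order of $d$ observations, and so does detecting from the records that hidden states exist \citep{huang}. One might expect the state effects to be out of reach until then.

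They are not. Two units that produce the same rare record tend to be in the same state, even if nobody can tell which state that is. Their treatment responses are therefore correlated. Longer chains of such coincidences reveal higher moments of the effects, distorted by an unknown matrix. We show that the distortion can be removed exactly, and that the resulting estimator is minimax optimal when histories are scarce.

Our results concern mixing, well-conditioned HMMs with a bounded number of states and bounded outcomes. They fall into three parts.
\begin{itemize}
\item \textbf{Identification without posteriors}: Under randomization and treatment-effect sufficiency, finitely many chain moments determine the distribution of state effects, with an explicit stability bound. If the effects are separated, these moments also give each state's prevalence and its mean for any prespecified bounded summary of a day's record.
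\item \textbf{Minimax rates}: Under the same assumptions, we prove matching upper and lower bounds in $n$, $N$, $d$ and the history length $T$, with no logarithmic factors. They match whenever $M=(n+N)T$ lies outside a constant-factor window around $d$. Table~\ref{tab} shows the consequences.
\item \textbf{Confounding and embeddings}: We obtain the minimax rate for the average effect when the latent state alone drives treatment and mean outcomes. We also treat records given by $d$-dimensional embeddings with bounded second-moment matrices and well-conditioned state means.
\end{itemize}

\begin{table}[h]
\centering
\caption{\small Under Assumptions~\ref{as:hmm} and~\ref{as:exp}, uniformly consistent estimation is possible if and only if $n$ is of larger order than the entry shown.}
\label{tab}
\begin{tabular}{lll}
\toprule
Logged days & General $K$ & $K=2$\\
\midrule
$M\asymp n$ & $d^{1-1/(4K-3)}$ & $d^{4/5}$\\
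$M\le c_0d$ & $(d^2/M)^{1-1/(2K-1)}$ & $(d^2/M)^{2/3}$\\
$M=c_0d$ & $d^{1-1/(2K-1)}$ & $d^{2/3}$\\
$M\ge C_0d$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Stepwise Latent Class Analysis.}
We take our estimand, sampling design and sufficiency assumption from \citet{lan}. Their estimator is related to the stepwise methods of \citet{bolck} and \citet{vermunt}. For models with many items, \citet{luo} show that regression on estimated classes needs a vanishing misclassification rate to be consistent. All of these methods first learn the measurement model. Our lower bounds apply to every estimator, and our upper bounds cover sample sizes at which that first step is impossible.

\paragraph{Effects from Proxy Moments.}
Eigenvalue and moment methods recover latent effects from two proxies without classifying units \citep{kuroki,mazaheri,virk}; see also \citet{saha} and \citet{guo}. These methods rely on estimates of the proxies' moment matrices or distributions. Our estimator for $M\ge C_0d$ is a method of this type, preceded by a feature search. Our main contribution is the regime $M\le c_0d$, where the proxy distributions cannot be estimated.

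\paragraph{Large Alphabets.}
\citet{huang} rule out sublinear-sample estimation of HMM properties such as the entropy rate. We show that properties tied to an outcome behave differently. \citet{zeng} prove that adjusting for an observed confounder with $d$ levels takes at least on the order of $d/\log d$ units. We borrow several tools from distribution testing. These are reweighting by pilot counts \citep{diakonikolas}, the tradeoff between unequal samples \citep{bhattacharya}, and lower bounds built from frequent uninformative symbols and matched moments \citep{batu,rask,valiant}.

\paragraph{Higher-Order Statistics and Mixtures.}
Chain-shaped U-statistics appear in \citet{robins}. \citet{kong} use them to estimate explained variance with too few samples to learn a predictor. The passage from $2K-1$ moments to Wasserstein distance follows \citet{wu}, and the exponent also appears in \citet{heinrich}. Linear recurrences for sequences of matrix powers are classical in realization theory \citep{ho}. The new steps here are running such a recurrence backward to cancel the unknown measurement model, and a lower bound that matches the cost of doing so.

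\section{Identification from Chains of Units}
\label{sec:id}

Each unit has a hidden Markov chain $Z_1,\dots,Z_T$ on $K_0$ states, with transition matrix $P$ and $T\ge2$. Given the chain, the daily records $O_t\in[d]=\{1,\dots,d\}$ are independent with laws $f_{Z_t}$. Write $H=(O_1,\dots,O_T)$, $Z=Z_T$ and $\pi_s=\PP(Z=s)$. We observe $(H,A,Y)$ for $n\ge1$ experimental units and only $H$ for $N\ge0$ training units. All units are independent and follow the same law. Treatment $A$ is binary, $Y=Y(A)$, and both potential outcomes lie in $[0,1]$.

Fix an integer $K\ge2$ and a number $0<\kappa\le4^{-K}$, both known. All constants, including those implied by $\asymp$, depend only on $(K,\kappa)$. The letters $c$ and $C$ denote positive constants that may change between uses.

\begin{assumption}[Well-conditioned HMM]\label{as:hmm}
(a) $K_0\le K$, every initial and transition probability is at least $\kappa$, and $|\det P|\ge\kappa$.
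(b) $\norm{\sum_sa_sf_s}_1\ge\kappa\norm{a}_1$ for all $a\in\R^{K_0}$.
\end{assumption}

\begin{assumption}[Randomization and effect sufficiency]\label{as:exp}
$A$ is independent of $(Z,H,Y(0),Y(1))$ and has known mean $e\in[\kappa,1-\kappa]$. Moreover, $\E[Y(1)-Y(0)\mid Z,H]=\tau_Z$.
\end{assumption}

Symbol frequencies may be arbitrarily uneven, and baseline outcomes may depend on the whole history. Let $\cM$ be the set of models satisfying both assumptions, for a given $e$. Since state labels are arbitrary, the target on $\cM$ is the distribution of state effects,
\[
\nu=\sum_s\pi_s\delta_{\tau_s},
\]
and the loss is the Wasserstein distance $W_1$. Let $\Msep\subset\cM$ consist of the models with $K_0=K$ and $\tau_{s+1}-\tau_s\ge\kappa$ for all $s<K$. There we also target each $\tau_s$ and $\pi_s$. To interpret the states, fix a summary $g:[d]\to[-1,1]$, such as an indicator of rewatching, and target $g_s=\E[g(O_T)\mid Z=s]$ as well.

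\paragraph{Chain Moments.}
Put $X=O_T$, $X'=O_{T-1}$ and $D=(A-e)Y/\{e(1-e)\}$. Then
\begin{equation}\label{eq:D}
|D|\le1/\kappa,\qquad \E[D\mid Z,H]=\tau_Z\in[-1,1].
\end{equation}
Given $Z=s$, the records $X$ and $X'$ are independent with laws $f_s$ and $f_s'=\sum_tB_{st}f_t$, where $B_{st}=\PP(Z_{T-1}=t\mid Z_T=s)$.

A \emph{link} is a symmetric function $\ell$ of two records. Define
\[
\Gamma_{st}=\iint\ell\,df_s\,df_t,\qquad \Pi=\diag(\pi),\qquad \Tm=\diag(\tau),\qquad S=B\Gamma\Pi .
\]
Take independent units $0,\dots,k+1$, and link each unit's second-to-last record to the next unit's last record. Conditioning on their states gives, for $j\in\{0,1\}$ and real $z$,
\begin{equation}\label{eq:mu}
\mu_{jk}(z):=\E\Bigl[g(X_0)^j\prod_{i=0}^{k}\ell(X_i',X_{i+1})\prod_{i=1}^k(z-D_i)\Bigr]
=\alpha_j^\top R_z^kS\one,
\end{equation}
where $\alpha_j=(\pi_sg_s^j)_s$ and $R_z=S(zI-\Tm)$.

These moments involve the unknown matrix $S$. At the unobservable index $k=-1$, however, $S$ cancels:
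\begin{equation}\label{eq:back}
\alpha_j^\top R_z^{-1}S\one=\sum_s\frac{\pi_sg_s^j}{z-\tau_s}.
\end{equation}
The poles of this function are the state effects. The Cayley--Hamilton theorem lets us reach $k=-1$ from the observable indices.

To state the result, put $c_1=\kappa^{K+4}K^{-K}$ and let $0<\sigma\le1$. Let $\Theta_\sigma$ be the set of tuples $\theta=(\pi,\tau,g,S)$, of any dimension up to $K$, such that $\pi$ is a probability vector, $\tau$ and $g$ have entries in $[-1,1]$, and the extreme singular values of $S$ satisfy
\[
s_{\max}(S)\ge c_1,\qquad s_{\min}(S)\ge c_1\sigma .
\]
Let $\mu(\theta)$ list the right side of \eqref{eq:mu} for $j\in\{0,1\}$, $0\le k\le2K-1$ and $z\in\{2,\dots,2K+1\}$. Define
\[
\Delta(\theta,\tilde\theta)=\max_{j\in\{0,1\},\ 0\le r\le2K-1}
\Bigl|\sum_s\pi_sg_s^j\tau_s^r-\sum_s\tilde\pi_s\tilde g_s^j\tilde\tau_s^r\Bigr| .
\]

\begin{proposition}[Stable identification]\label{prop:stab}
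For all $\theta,\tilde\theta\in\Theta_\sigma$,
\[
\Delta(\theta,\tilde\theta)\le C\sigma^{-(2K-2)}\norm{\mu(\theta)-\mu(\tilde\theta)}_\infty .
\]
\end{proposition}

Appendix~\ref{app:stab} proves this and shows that $\Delta$ controls all our targets.

\paragraph{A Two-State Illustration.}
Suppose that $\nu$ has mean zero and that $S=\one\pi^\top+\lambda(I-\one\pi^\top)$ for an unknown $\lambda\ne0$. Let $m_r$ be the $r$th moment of $\nu$, with $m_2>0$. Two linked units, each weighted by $D$, have mean $\lambda m_2$. Inserting an unweighted unit between them gives $\lambda^2m_2$, and weighting that unit too gives $\lambda^2m_3$. Chains of three units thus determine $m_2$ and $m_3$, and hence the two-point law $\nu$.

\subsection{Failure of Learned Posteriors}

Posterior unmixing uses $q_0(H)=(\PP(Z=s\mid H))_s$ and needs $Q_0=\E[q_0q_0^\top]$ to be nonsingular. This condition can hold with a wide margin while the posterior remains unlearnable.

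\begin{proposition}\label{prop:post}
Let $M\le c_0d$, with $c_0$ as in Theorem~\ref{thm:main}. There is a prior on models in $\Msep$, each with $\pi_s=1/K$ and $\lambda_{\min}(Q_0)\ge1/(2K)$, that has the following property. Draw the data and two new units. Up to an error $CM/d$ in total variation, the new units' states are independent of the data and the new histories.
\end{proposition}

Under this prior, every rule classifies a new unit correctly with probability at most $1/K+CM/d$. The obstacle is not label switching, since no rule can tell whether two new units share a state either. The proof is in Appendix~\ref{app:post}.

\section{Estimation}

\subsection{The Chain Estimator}

Assume $n\ge4K+2$; for smaller $n$ our upper bounds are trivial. Form disjoint folds $I_0,\dots,I_{2K}$, each with $n_0=\lfloor n/(4K+2)\rfloor$ experimental units. All other experimental and training units form the \emph{pilot sample}. It contains $L\ge M/2\ge n$ days. Let $L_x$ be the number of those days with record $x$, and set
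\begin{equation}\label{eq:link}
\ell(x',x)=1+\frac{\sqrt{nL}}{1+L_x}\,1\{x'=x\},\qquad \sigma=\frac{\sqrt{nL}}{d+L}.
\end{equation}
This link rewards a shared record and discounts popular ones. For each $z\in\{2,\dots,2K+1\}$, compute
\begin{align*}
v_0(x)&=\frac1{n_0}\sum_{i\in I_0}\ell(x,X_i),\\
v_k(x)&=\frac1{n_0}\sum_{i\in I_k}\ell(x,X_i)(z-D_i)v_{k-1}(X_i'),&&1\le k\le2K-1,\\
\widehat\mu_{jk}(z)&=\frac1{n_0}\sum_{i\in I_{2K}}g(X_i)^jv_k(X_i'),&&0\le k\le2K-1 .
\end{align*}
Let $\widehat\theta$ minimize $\norm{\widehat\mu-\mu(\theta)}_\infty$ over $\Theta_\sigma$, to within $n^{-1/2}$. Report $\widehat\nu=\sum_s\widehat\pi_s\delta_{\widehat\tau_s}$. For statewise estimates, order the fitted states by effect, and report zeros if there are fewer than $K$ of them.

\subsection{Minimax Rates}

Define the risks
\[
\mathcal R=\inf_{\widehat\nu}\sup_{\cM}\E\,W_1(\widehat\nu,\nu),\qquad
\mathcal R_s=\inf_{\widehat\tau_s}\sup_{\Msep}\E|\widehat\tau_s-\tau_s|,
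\]
where the infima run over all estimators that use both samples.

\begin{theorem}[Minimax rates for state effects]\label{thm:main}
There are constants $0<c_0<C_0$ such that the following holds for all $n\ge1$, $N\ge0$, $T\ge2$ and $d\ge K$. Put $M=(n+N)T$ and
\[
\zeta=\min\Bigl\{1,\ \frac1{\sqrt n}\Bigl(\frac{d^2}{nM}\Bigr)^{K-1}\Bigr\}.
\]
Under Assumptions~\ref{as:hmm} and~\ref{as:exp}, for each $s\le K$:
\begin{enumerate}
\item[(i)] If $M\le c_0d$, then $\mathcal R_s\asymp\zeta$ and $\mathcal R\asymp\zeta^{1/(2K-1)}$.
\item[(ii)] If $M\ge C_0d$, then $\mathcal R_s\asymp\mathcal R\asymp n^{-1/2}$.
\end{enumerate}
The chain estimator attains the upper bounds in (i) for all $M\le C_0d$. The lower bounds in (ii) hold for all $M$. On $\Msep$, the upper bounds for $\tau_s$ also hold for $\pi_s$ and $g_s$.
\end{theorem}

Appendix~\ref{app:up} proves the upper bounds and Appendix~\ref{app:low} the lower bounds.

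\paragraph{What Training Histories Contribute.}
Below the threshold, it is rate-optimal to use the training histories only to count symbols. Better counts lower the required size of the experiment from $d^{1-1/(4K-3)}$ to $d^{1-1/(2K-1)}$. A further constant-factor increase in $M$ then removes the dependence on $d$ entirely. In the case $M=O(n)$, the theorem gives
\[
\mathcal R_s\asymp\min\bigl\{1,\ n^{-1/2}(1+d/n)^{2K-2}\bigr\}
\]
for all $n$ and $d$, with constants that also depend on the bound for $M/n$.

For comparison, the bound of \citet{lan} has a remainder of the order of the squared HMM error. Their theorem has fixed dimension. Formally substituting $d/M$ for that squared error would require $M\gtrsim d\sqrt n$ for a root-$n$ rate. Theorem~\ref{thm:main} shows that $M\gtrsim d$ is necessary and sufficient.

\paragraph{The Hardest Experiments.}
In the lower bound, half of the records are rare symbols that reveal the state. The others are uninformative decoys drawn from a set of size proportional to $M$. We choose two effect distributions that share $2K-2$ moments. Telling them apart requires $2K-1$ experimental units connected through informative symbols, and such groups are hidden among groups connected through decoys. For the Wasserstein bound, the two hypotheses have the same prior on HMMs and opposite effects in every state.

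\subsection{Latent Confounding and Embedded Records}

\citet{lan} leave observational data to future work. We treat the case in which the current state accounts for all selection.

\begin{assumption}[Confounding by the state]\label{as:obs}
Given $Z$, treatment is independent of $(H,Y(0),Y(1))$ and has unknown mean $e_Z\in[\kappa,1-\kappa]$. For $a=0,1$, $\E[Y(a)\mid Z,H]$ depends only on $Z$.
\end{assumption}

\begin{theorem}[Average effect under latent confounding]\label{thm:obs}
Under Assumptions~\ref{as:hmm} and~\ref{as:obs}, the minimax expected absolute error for $\E[Y(1)-Y(0)]$ has order $\zeta$ if $M\le c_0d$, and order $n^{-1/2}$ if $M\ge C_0d$. Part (i) of Theorem~\ref{thm:main} also holds with Assumption~\ref{as:obs} in place of Assumption~\ref{as:exp}.
\end{theorem}

The records also need not be discrete.

\begin{theorem}[Embedded records]\label{thm:emb}
Let records lie in any measurable space with a known map $\varphi$ into $\R^d$. Keep Assumptions~\ref{as:hmm}(a) and~\ref{as:exp}. Replace Assumption~\ref{as:hmm}(b) by
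\[
\int\varphi\varphi^\top df_s\preceq\kappa^{-1}I\quad\text{for all }s,\qquad
\Bigl\lVert\sum_sa_s\int\varphi\,df_s\Bigr\rVert_2\ge\kappa\norm{a}_2\quad\text{for all }a .
\]
Run the chain estimator with $\sigma=\min\{1,\sqrt{n/d}\}$ and $\ell(x',x)=1+\sigma\varphi(x')^\top\varphi(x)$. For every $M$, it attains the upper bounds of Theorem~\ref{thm:main}(i) with $\zeta$ replaced by
\[
\zeta_{\mathrm{emb}}=\min\{1,\ n^{-1/2}(1+d/n)^{K-1}\}.
\]
If $M\le c_0d$, there is a map $\varphi$ for which these bounds on $\mathcal R_s$ and $\mathcal R$ are of the minimax order.
\end{theorem}

In this setting, separated effects are estimable at the root-$n$ rate for any $d=O(n)$, without a training sample. Both theorems are proved in Appendix~\ref{app:ext}.

\section{Discussion and Limitations}

In the model studied here, learning how a treatment works in each state takes polynomially fewer units than learning which state a unit is in. An experiment can reveal that a state is harmed, how common it is, and how often its members rewatch, before any member can be recognized. Targeting that state must wait for more histories.

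\paragraph{Limitations and Assumptions.}
We retain treatment-effect sufficiency and a correctly specified HMM, although estimating $\nu$ needs only an upper bound on the number of states. We do not cover emissions with unit-specific offsets, which \citet{lan} use in their application. Our constants grow quickly with $K$ and $1/\kappa$. The worst-case saving also shrinks with $K$: for five states and $M\asymp n$, the threshold is $d^{16/17}$. Markov's inequality turns our risk bounds into conservative confidence sets, but we prove no normal approximation.

\paragraph{Computational Considerations.}
Under \eqref{eq:link}, each $v_k$ is a constant plus a function supported on at most $n_0$ symbols. For fixed $K$, hashing gives all chain moments in expected time linear in the data. The final fit is nonconvex but has only $O(K^2)$ parameters. The estimator for $M\ge C_0d$ uses exhaustive search and serves to establish the statistical rate.

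\paragraph{Future Work.}
The location of the transition inside $c_0d<M<C_0d$ remains open for our model class. So does the construction of asymptotically exact confidence intervals below it.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

\begin{thebibliography}{99}\small
\bibitem[Batu et~al.(2013)]{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 60, 2013.
\bibitem[Bhattacharya and Valiant(2015)]{bhattacharya} B.~Bhattacharya and G.~Valiant. Testing closeness with unequal sized samples. \emph{NeurIPS}, 2015.
\bibitem[Bolck et~al.(2004)]{bolck} A.~Bolck, M.~Croon, and J.~Hagenaars. Estimating latent structure models with categorical variables: One-step versus three-step estimators. \emph{Political Analysis}, 12, 2004.
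\bibitem[Diakonikolas and Kane(2016)]{diakonikolas} I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Guo et~al.(2026)]{guo} H.~Guo, A.~Ghassami, I.~Shpitser, and E.~L. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.
\bibitem[Heinrich and Kahn(2018)]{heinrich} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2018.
\bibitem[Ho and Kalman(1966)]{ho} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14, 1966.
\bibitem[Huang et~al.(2018)]{huang} Q.~Huang, S.~M. Kakade, W.~Kong, and G.~Valiant. Recovering structured probability matrices. \emph{ITCS}, 2018. arXiv:1602.06586.
\bibitem[Kergin(1980)]{kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{Journal of Approximation Theory}, 29, 1980.
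\bibitem[Kong and Valiant(2018)]{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem[Kuroki and Pearl(2014)]{kuroki} M.~Kuroki and J.~Pearl. Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101, 2014.
\bibitem[Lan et~al.(2026)]{lan} H.~Lan, N.~Kallus, and W.~Chou. Treatment effect modification by latent classes. arXiv:2610.10851, 2026.
\bibitem[Luo et~al.(2026)]{luo} Y.~Luo, X.~Guo, and Y.~Gu. Valid and efficient two-stage latent subgroup analysis with observational data. arXiv:2512.24223, 2026.
\bibitem[Mazaheri et~al.(2025)]{mazaheri} B.~Mazaheri, C.~Squires, and C.~Uhler. Synthetic potential outcomes and causal mixture identifiability. \emph{AISTATS}, 2025.
\bibitem[Micchelli(1980)]{micchelli} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: Multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain Journal of Mathematics}, 10, 1980.
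\bibitem[Raskhodnikova et~al.(2009)]{rask} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM Journal on Computing}, 39, 2009.
\bibitem[Robins et~al.(2008)]{robins} J.~Robins, L.~Li, E.~Tchetgen Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem[Saha et~al.(2026)]{saha} A.~Saha, S.~Bates, and D.~Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.
\bibitem[Valiant(2011)]{valiant} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem[Vermunt(2010)]{vermunt} J.~K. Vermunt. Latent class modeling with covariates: Two improved three-step approaches. \emph{Political Analysis}, 18, 2010.
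\bibitem[Virk et~al.(2026)]{virk} Virk et~al. Work on spectral methods for latent treatment effects, 2026. Cited as described by \citet{lan}.
\bibitem[Wu and Yang(2020)]{wu} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\bibitem[Zeng et~al.(2024)]{zeng} Z.~Zeng, S.~Balakrishnan, Y.~Han, and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix

\section{From chain moments to state effects}
\label{app:stab}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Fix $z\in\{2,\dots,2K+1\}$. Let $V$ be the block-diagonal matrix with blocks $R_z^{-1}$ and $\tilde R_z^{-1}$, and let $J\le2K$ be its dimension. The matrix $(zI-\Tm)^{-1}$ has norm at most one. Hence every singular value of $V$ is at most $1/(c_1\sigma)$, and each block has a singular value at most $1/c_1$.

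Write the characteristic polynomial of $V$ as $x^J+\sum_{i=1}^Ja_ix^{J-i}$. Up to sign, $a_i$ is the trace of the $i$th exterior power of $V$. So $|a_i|$ is at most $\binom Ji$ times the product of the $i$ largest singular values. At most $2K-2$ of these exceed $1/c_1$, which gives $|a_i|\le C\sigma^{-(2K-2)}$. Multiplying the Cayley--Hamilton identity by $V^{1-J}$ yields
\[
V=-\sum_{i=1}^Ja_i\diag\bigl(R_z^{i-1},\tilde R_z^{i-1}\bigr).
\]
Multiply on the left by the row vector $(\alpha_j^\top,-\tilde\alpha_j^\top)$, and on the right by the column that stacks $S\one$ and $\tilde S\one$. By \eqref{eq:mu} and \eqref{eq:back}, the function
\[
G(z)=\sum_s\frac{\pi_sg_s^j}{z-\tau_s}-\sum_s\frac{\tilde\pi_s\tilde g_s^j}{z-\tilde\tau_s}
\]
satisfies $|G(z)|\le\delta:=C\sigma^{-(2K-2)}\norm{\mu(\theta)-\mu(\tilde\theta)}_\infty$ at each of the $2K$ values of $z$.

Let $p(z)=\prod_s(z-\tau_s)\prod_s(z-\tilde\tau_s)$. Then $pG$ is a polynomial of degree at most $2K-1$. By Lagrange interpolation, its coefficients are at most $C\delta$. On the complex circle $|z|=2$ we have $|p|\ge1$, so $|G|\le C\delta$ there. The moment differences in $\Delta$ are the contour integrals of $z^rG(z)/(2\pi\mathrm i)$ over this circle, which proves the claim.
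\end{proof}

The next lemma is a moment comparison of the kind proved by \citet{wu}. We include a proof.

\begin{lemma}\label{lem:mom}
Let $\theta$ be the truth, let $\widehat\theta$ have at most $K$ states, and put $\Delta=\Delta(\theta,\widehat\theta)$. Then $W_1(\widehat\nu,\nu)\le C\Delta^{1/(2K-1)}$. If the truth has $K$ effects separated by $\kappa$, then also
\[
|\widehat\tau_s-\tau_s|+|\widehat\pi_s-\pi_s|+|\widehat g_s-g_s|\le C\Delta .
\]
Only the bound on $\widehat g_s$ uses the moments with $j=1$.
\end{lemma}

\begin{proof}
List the atoms of the two laws as $x_1<\dots<x_J$, with $J\le2K$. Consider a gap $(x_i,x_{i+1})$ of length $\gamma\le2$, and interpolate $1\{x\le x_i\}$ at all the atoms. A divided difference of order $r\ge1$ on consecutive atoms vanishes unless they straddle the gap. By induction, it is at most $(2/\gamma)^r$ in absolute value. Newton's formula therefore gives an interpolant with coefficients at most $C\gamma^{1-2K}$. On the gap, the two distribution functions differ by at most
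\[
\min\{1,C\Delta\gamma^{1-2K}\}\le(C\Delta)^{1/(2K-1)}/\gamma .
\]
Multiplying by $\gamma$ and summing over gaps bounds $W_1$.

For the second claim, we may assume that $\Delta$ is below a small constant. Let $\widehat p(x)=\prod_t(x-\widehat\tau_t)$. Integrate $\widehat p(x)\prod_{t\ne s}(x-\tau_t)$ against $\nu-\widehat\nu$. Since $\pi_s\ge\kappa$ and the effects are separated, this gives $|\widehat p(\tau_s)|\le C\Delta$. So $\widehat p$ has a root within $\kappa/3$ of each $\tau_s$. These $K$ roots are distinct and exhaust its roots, and it follows that $|\widehat\tau_s-\tau_s|\le C\Delta$.

Now test against the polynomial of degree $K-1$ that equals one at $\tau_s$ and zero at the other true effects. Its value at $\widehat\tau_t$ is $1\{s=t\}+O(\Delta)$. Hence $|\widehat\pi_s\widehat g_s^j-\pi_sg_s^j|\le C\Delta$ for $j=0,1$, and the claim follows from $\pi_s\ge\kappa$.
\end{proof}

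\section{Upper bounds}
\label{app:up}

This appendix uses the treatment and outcome only through \eqref{eq:D}.

\subsection{Variance of the chain moments}

Let $\bar f=\sum_sf_s$ and $\norm{v}^2=\int v^2\,d\bar f$. Every $f_s$ and $f_s'$ is at most $\bar f$, so the law of $(X,X')$ is at most $\bar f\otimes\bar f$. Write $\ell f_s=\int\ell(\cdot,x)\,df_s(x)$.

\begin{lemma}\label{lem:var}
Suppose that a fixed link satisfies $\max_s\norm{\ell f_s}^2\le V$ and $\iint\ell^2\,d\bar f\,d\bar f\le nV$ for some $V\ge1$. Then $\E\norm{\widehat\mu-\mu(\theta)}_\infty^2\le CV^{2K}/n$.
\end{lemma}

\begin{proof}
Let $U_k=(\int v_k\,df_s')_s$, so that $|U_{ks}|\le\norm{v_k}$. For $k\ge1$, condition on the earlier folds. The conditional mean of $v_k$ is
\[
\sum_s\pi_s(z-\tau_s)U_{k-1,s}\,\ell f_s,
\]
whose squared norm is at most $CV\norm{v_{k-1}}^2$. The conditional variance of $v_k(x)$, integrated against $\bar f$, is at most
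\[
\frac C{n_0}\Bigl(\iint\ell^2\,d\bar f\,d\bar f\Bigr)\norm{v_{k-1}}^2\le CV\norm{v_{k-1}}^2 .
\]
The same calculation gives $\E\norm{v_0}^2\le CV$. Hence $\E\norm{v_k}^2\le CV^{k+1}$.

The conditional mean of $U_k$ is $R_zU_{k-1}$, and the entries of $R_z$ are at most $C\sqrt V$. Since $\ell$ is symmetric and $f_s'$ is a mixture of the $f_t$, the conditional variance of $U_{ks}$ is at most
\[
C\norm{\ell f_s'}^2\norm{v_{k-1}}^2/n_0\le CV\norm{v_{k-1}}^2/n .
\]
Also, $U_0$ has mean $S\one$ and coordinate variances at most $CV/n$. Induction gives $\E\norm{U_k-R_z^kS\one}_2^2\le CV^{k+1}/n$.

Finally, given all folds except $I_{2K}$, the statistic $\widehat\mu_{jk}(z)$ has mean $\alpha_j^\top U_k$ and variance at most $\norm{v_k}^2/n_0$. Sum over the finitely many $(j,k,z)$.
\end{proof}

\subsection{Scarce histories}
\label{app:scarce}

\paragraph{The truth is feasible.}
Every state has probability at least $\kappa$ on every day. Bayes' rule then gives $|\det B|\ge\kappa^{K+1}$. Since $B$ is stochastic, $s_{\min}(B)\ge\kappa^{K+1}K^{-K}$. Therefore
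\begin{equation}\label{eq:feas}
\Gamma\succeq\one\one^\top+\kappa^2\sigma I\quad\Longrightarrow\quad\theta\in\Theta_\sigma .
\end{equation}
For the link \eqref{eq:link}, Cauchy--Schwarz and Assumption~\ref{as:hmm}(b) give
\[
a^\top(\Gamma-\one\one^\top)a=\sqrt{nL}\sum_x\frac{\{\sum_sa_sf_s(x)\}^2}{1+L_x}
\ge\frac{\sqrt{nL}}{d+L}\Bigl\lVert\sum_sa_sf_s\Bigr\rVert_1^2\ge\kappa^2\sigma\norm a_2^2 .
\]
Thus $\theta\in\Theta_\sigma$ for every realization of the pilot sample.

\paragraph{The link has bounded noise.}
Given everything that precedes it, a pilot day has record $x$ with probability at least $p=\kappa\bar f(x)$. So $L_x$ stochastically dominates $\beta\sim\mathrm{Binomial}(L,p)$. For $p>0$ and integers $r\ge1$,
\[
\E(1+\beta)^{-r}\le r!\,\E\prod_{i=1}^r(\beta+i)^{-1}\le\frac{r!}{(Lp)^r}.
\]
Hence $y(x)=L\bar f(x)/(1+L_x)$ satisfies $\E\,y(x)^r\le r!\,\kappa^{-r}$. Since $n\le L$,
\[
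0\le\ell f_s\le1+y,\qquad \iint\ell^2\,d\bar f\,d\bar f\le2K^2+2n\int y\,d\bar f .
\]
Given the pilot sample, Lemma~\ref{lem:var} therefore applies with $V=C\int(1+y)^2\,d\bar f$. Jensen's inequality gives $\E V^{2K}\le C$.

\paragraph{Conclusion.}
Feasibility implies $\norm{\mu(\widehat\theta)-\mu(\theta)}_\infty\le2\norm{\widehat\mu-\mu(\theta)}_\infty+n^{-1/2}$. By Proposition~\ref{prop:stab},
\begin{equation}\label{eq:Delta}
\E\,\Delta(\theta,\widehat\theta)\le C\min\{1,\sigma^{-(2K-2)}n^{-1/2}\}.
\end{equation}
If $M\le C_0d$, then $\sigma^2\ge c\,nM/d^2$, so the right side is at most $C\zeta$. Lemma~\ref{lem:mom} and Jensen's inequality give the upper bounds in Theorem~\ref{thm:main}(i).

\subsection{Abundant histories}

\paragraph{Finding features.}
Let $F$ be the $K_0\times d$ matrix with rows $f_s$. Let $\widehat J$ be the $d\times d$ matrix of empirical frequencies of the pairs $(O_t,O_{t-1})$ in the pilot sample. Its mean is $J=F^\top P^\top\bar\Pi F$, where $\bar\Pi$ is diagonal with entries in $[\kappa,1]$.

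Fix $u,v\in\{\pm1\}^d$ and consider the sum of $u(O_t)v(O_{t-1})$ over the pilot sample. It has at least $L/2$ terms. Reveal the $L$ pairs $(Z_t,O_t)$ one at a time. Two copies of the hidden chain are within $(1-\kappa)^i$ in total variation after $i$ steps. The Doob martingale of the sum therefore has increments at most $4+2/\kappa$. Azuma's inequality and a union bound give
\begin{equation}\label{eq:cut}
\PP\Bigl(\max_{u,v}|u^\top(\widehat J-J)v|>\varepsilon\Bigr)\le2\cdot4^d\exp(-c\varepsilon^2L).
\end{equation}

For $\Phi\in\{\pm1\}^{d\times k}$, the determinant of $\Phi^\top J\Phi$ vanishes if $k>K_0$. If $k=K_0$, it equals $\det(F\Phi)^2\det P\det\bar\Pi$. By Assumption~\ref{as:hmm}(b), the support function of the convex set $F[-1,1]^d$ dominates that of $[-\kappa,\kappa]^{K_0}$. So $F\Phi=\kappa I$ for some $\Phi$ with entries in $[-1,1]$. Since $\det(F\Phi)$ is affine in each entry, some sign matrix has $|\det(F\Phi)|\ge\kappa^K$. For that matrix, $|\det(\Phi^\top J\Phi)|\ge4b$, where $b=\kappa^{3K+1}/4$.

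Choose $\varepsilon$ so that entrywise errors of size $\varepsilon$ change these determinants by at most $b$. Then choose $C_0$ so that \eqref{eq:cut} is at most $2\exp(-cL)\le Cn^{-1/2}$ whenever $M\ge C_0d$. Select the largest $k\le K$ for which some sign matrix has $|\det(\Phi^\top\widehat J\Phi)|\ge2b$, and select such a matrix. Outside the event in \eqref{eq:cut}, we have $k=K_0$ and $\det(F\Phi)^2\ge b$. That event adds at most $Cn^{-1/2}$ to any of our bounded losses.

\paragraph{Estimating effects.}
Let $\Phi(x)$ be row $x$ of $\Phi$, written as a column, and put $U=F\Phi$ and $U'=BU$. For $r,j\in\{0,1\}$, the units in the folds estimate
\begin{gather*}
G_r=\E[D^r\Phi(X)\Phi(X')^\top]=U^\top\Pi\Tm^rU',\\
a=\E\,\Phi(X)=U^\top\pi,\qquad a_j'=\E[g(X)^j\Phi(X')]=U'^\top\alpha_j
\end{gather*}
with expected error at most $Cn^{-1/2}$. Fit $(\pi,\tau,g,U,U')$ to these moments by minimum distance. Require that $\pi$ be a probability vector with entries at least $\kappa$, that all entries lie in $[-1,1]$, and that $|\det U|$ and $|\det U'|$ be at least $\kappa^{K+1}\sqrt b$. The truth is feasible. So the fitted and true moments differ by some $\delta$ with $\E\delta\le Cn^{-1/2}$, and all inverses below are bounded.

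Put $\Lambda=G_0^{-1}G_1=U'^{-1}\Tm U'$ and $\phi(\Lambda)=U'^{-1}\phi(\Tm)U'$. For any function $\phi$,
\[
\sum_s\pi_sg_s^j\phi(\tau_s)=a_j'^\top\phi(\Lambda)G_0^{-1}a ,
\]
and the same identity holds for the fit. With $W=\widehat U'U'^{-1}$, the matrix $\widehat U'\{\phi(\widehat\Lambda)-\phi(\Lambda)\}U'^{-1}$ has entries $W_{st}\{\phi(\widehat\tau_s)-\phi(\tau_t)\}$. For $1$-Lipschitz $\phi$, these are no larger in absolute value than for $\phi(x)=x$. Hence
\[
\norm{\phi(\widehat\Lambda)-\phi(\Lambda)}_{\mathrm{op}}\le C\norm{\widehat\Lambda-\Lambda}_{\mathrm{op}}\le C\delta .
\]
Taking the supremum over $1$-Lipschitz $\phi$ bounded by one on $[-1,1]$ gives
\begin{equation}\label{eq:rich}
\E\,W_1(\widehat\nu,\nu)+\E\,\Delta(\theta,\widehat\theta)\le Cn^{-1/2}.
\end{equation}
With Lemma~\ref{lem:mom}, this proves the upper bounds in Theorem~\ref{thm:main}(ii).

\section{Lower bounds}
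\label{app:low}

\subsection{A prior that hides high moments}

In this appendix, $k=2K-1$ and $\bar d=\lfloor d/2\rfloor$. Let $h$ be an integer with $C_2M\le h\le\bar d$, where $C_2\ge8K$ is a large integer constant chosen below. Put $c_0=1/(3C_2)$. Then both $h=C_2M$ and $h=\bar d$ are allowed when $M\le c_0d$.

Call $(\pi,\tau)$ \emph{admissible} if it has $K$ states, $\pi_s\ge1/(2K)$ and $|\tau_s|\le1/2$. Such a pair defines a prior on models as follows.
\begin{itemize}
\item Choose disjoint sets $E_0,\dots,E_K\subset[d]$ uniformly at random, with $|E_0|=h$ and $|E_s|=d_s=\lfloor\pi_s\bar d\rfloor$.
\item Cut each history into \emph{segments}. Day one starts a segment, and each later day does so independently with probability $1/2$. Each segment gets an independent state from $\pi$.
\item Each day is independently a \emph{decoy day} or a \emph{signal day}, with equal probability. Its record is uniform on $E_0$ in the first case and on $E_{Z_t}$ in the second.
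\item Each experimental unit draws a sign $\xi$ with mean $\tau_Z$, independently given the states. Set $Y(1)=(1+\xi)/2$ and $Y(0)=(1-\xi)/2$.
\end{itemize}
Here $P=(I+\one\pi^\top)/2$ has determinant $2^{1-K}$, and $\norm{\sum_sa_sf_s}_1\ge\norm a_1/2$. Since $\kappa\le4^{-K}$, every such model lies in $\cM$. The data can be generated from the histories, the signs and independent treatment coins. Let $\PP_{\pi,\tau}$ be the law of the histories and signs, averaged over the prior.

\begin{proposition}\label{prop:tv}
Suppose that the effect distributions of two admissible pairs have equal moments up to order $2K-2$, and that their moments of every order differ by at most $\omega$. Then
\[
\TV(\PP_{\pi,\tau},\PP_{\tilde\pi,\tilde\tau})\le\frac14+C\omega\sqrt n\Bigl(\frac{nh}{d^2}\Bigr)^{K-1}.
\]
\end{proposition}

\begin{proof}
The \emph{pattern} is the partition of the $M$ days into \emph{blocks} with equal records. The prior is invariant under permutations of the alphabet. So, given the pattern, signs and latent paths, the records are a uniformly random injective labeling of the blocks. It suffices to compare the laws of the pattern and signs.

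We also reveal the segments, whose law is the same under both priors. A segment is \emph{terminal} if it contains the last day of an experimental unit. Let $l_u$ be the length of segment $u$, and put $w_u=l_u\exp(l_u/2)\ge l_u^2$. Segment lengths have geometric tails with ratio $1/2$, and $\exp(1/2)<2$. By Markov's inequality, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:seg}
\sum_uw_u\le C_1M,\qquad\sum_{u\text{ terminal}}w_u\le C_1n
\end{equation}
with probability at least $7/8$. Fix segments satisfying \eqref{eq:seg}. Once $C_2$ is large, no constant below depends on it.

Form a bipartite multigraph on segments and blocks, with one edge for each day. A \emph{cluster} is a connected component of the subgraph on segments and signal blocks. Under the prior, states are constant on clusters.

Define an \emph{auxiliary model} in which decoy days are as before, but every signal day is uniform on one set of $\bar d$ symbols disjoint from $E_0$. After the records are drawn, each cluster gets an independent state from $\pi$, and signs are drawn as before. In this model the records are i.i.d., with all probabilities at most $1/h$, and their law does not depend on $(\pi,\tau)$.

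\paragraph{Graph estimates in the auxiliary model.}
A cycle through $v\ge1$ segments specifies two days in each and requires $v$ equalities between disjoint pairs of days. Hence
\begin{equation}\label{eq:cycle}
\PP(\text{the graph has a cycle})\le\sum_{v\ge1}\Bigl(\sum_ul_u^2/h\Bigr)^v\le CM/h .
\end{equation}

Suppose that a given set of $v$ segments, of total length $l$, is the segment set of a component. Then there is a spanning tree on the set and, for each of its edges, a pair of days with equal records. These $v-1$ equalities form a forest on days, so they hold with probability at most $h^{1-v}$. The weighted Cayley formula states that
\[
\sum_{\text{trees}}\ \prod_{\text{edges }uu'}l_ul_{u'}=l^{v-2}\prod_ul_u .
\]
Since $l^v\le2^vv!\exp(l/2)$, we obtain
\[
l^2\,\PP(\text{the set forms a component})\le h^{1-v}2^vv!\prod_uw_u .
\]

For a component $\cC$, let $l(\cC)$ be its number of days and $j(\cC)$ its number of terminal segments. Summing over sets and using \eqref{eq:seg} gives
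\begin{equation}\label{eq:size}
\E\sum_\cC l(\cC)^2\le h\sum_{v\ge1}(2C_1M/h)^v\le CM .
\end{equation}
Summing only over sets that contain at least $k$ terminal segments gives
\begin{align}
\E\sum_\cC64^{j(\cC)}1\{j(\cC)\ge k\}
&\le\sum_{v\ge k}64^vh^{1-v}2^vv!\,\frac{(C_1n)^k}{k!}\frac{(C_1M)^{v-k}}{(v-k)!}\nonumber\\
&\le Cn(n/h)^{k-1}.\label{eq:term}
\end{align}
The last step uses $\binom vk\le2^v$ and $C_2\ge512C_1$.

\paragraph{The prior is close to the auxiliary model.}
Define
\[
\lambda_u(b)=-\sum_{i=0}^{b-1}\log(1-i/u),\qquad \Psi(x)=-\int_0^x\log(1-y)\,dy .
\]
A given pattern with $b$ blocks, for $t$ uniform draws from $u$ symbols, has probability $u^{b-t}\exp\{-\lambda_u(b)\}$. For real $u\ge2M$, integers $0\le b\le M$ and $u\le u'\le u+1$,
\begin{equation}\label{eq:lam}
|\lambda_u(b)-u\Psi(b/u)|\le2M/u,\qquad|\lambda_u(b)-\lambda_{u'}(b)|\le M/u .
\end{equation}
The first bound compares a monotone sum with its integral, and the second follows by differentiating in $u$. On $[0,1/2]$ we have $0\le\Psi'\le\log2$ and $0\le\Psi''\le2$.

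Condition on which days are signal days. The decoy pattern has the same law in both models and is independent of the rest. Fix a signal pattern whose graph is a forest, and fix segment states that are constant on clusters. Let $a_s$, $b_s$ and $t_s$ count the segments, signal blocks and signal days in state $s$. Put $b=\sum_sb_s$ and $t=\sum_st_s$. In a forest, the number of clusters in state $s$ is $a_s+b_s-t_s$. The configuration's probabilities under the prior and the auxiliary model are therefore
\[
\prod_s\pi_s^{a_s}d_s^{\,b_s-t_s}\exp\{-\lambda_{d_s}(b_s)\}
\quad\text{and}\quad
\bar d^{\,b-t}\exp\{-\lambda_{\bar d}(b)\}\prod_s\pi_s^{a_s+b_s-t_s}.
\]
Since $d_s\le\pi_s\bar d$ and $b_s\le t_s$, the logarithm of their ratio is at least
\begin{align*}
\lambda_{\bar d}(b)-\sum_s\lambda_{d_s}(b_s)
&\ge\bar d\,\Psi(b/\bar d)-\sum_s\pi_s\bar d\,\Psi\Bigl(\frac{b_s}{\pi_s\bar d}\Bigr)-\frac{CM}{\bar d}\\
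&\ge-\sum_s\frac{(b_s-\pi_sb)^2}{\pi_s\bar d}-\frac{CM}{\bar d}.
\end{align*}
Here we used \eqref{eq:lam} and then a Taylor expansion at $b/\bar d$, whose linear terms cancel.

In the auxiliary model, given the records, $b_s$ has mean $\pi_sb$ and variance at most $\pi_s\sum_\cC l(\cC)^2$. Total variation is the auxiliary expectation of $(1-\text{ratio})_+$. By \eqref{eq:cycle} and \eqref{eq:size}, the two models are within $CM/h$. Adding the signs does not increase this distance.

\paragraph{Block types are nearly independent.}
The observer does not know which blocks are decoys. In the auxiliary model, fix the full pattern, let $b$ now be its total number of blocks, and put $\rho=h/\bar d$. The set $\cS$ of signal blocks has conditional probability proportional to
\[
\exp\{-\lambda_{\bar d}(|\cS|)-\lambda_h(b-|\cS|)\}\prod_{\beta\in\cS}\rho^{|\beta|-1}.
\]
On $[0,b]$, define $\psi(x)=\bar d\,\Psi(x/\bar d)+h\Psi((b-x)/h)$. Then $|\psi'|\le\log2$ and $0\le\psi''\le4/h$.

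Let $Q_x$ include each block $\beta$ in $\cS$ independently, with odds $\rho^{|\beta|-1}\exp\{-\psi'(x)\}$. The map $x\mapsto\E_{Q_x}|\cS|$ is continuous from $[0,b]$ to itself, so it has a fixed point $x_*$. Put $Q=Q_{x_*}$. Expand $\psi$ at $x_*$ and use \eqref{eq:lam}. The true conditional law has a density with respect to $Q$ proportional to $\exp(-W)$, where
\[
0\le W\le2(|\cS|-x_*)^2/h+8M/h .
\]
The normalizing constant is at most one, so the density is at least $1-W$. The two laws are thus within $\E_QW\le9M/h$ in total variation.

We may therefore draw block types from $Q$. This law depends only on the pattern, and it makes $\beta$ a signal block with probability at most $2\rho^{|\beta|-1}$.

\paragraph{Information in one component.}
Fix a pattern whose graph is a forest. Under $Q$, the signs in different components are independent. Consider a component with $j$ terminal segments. A given set of $k$ of them lies in one cluster only if all blocks on the subtree joining them are signal blocks. Those blocks have $|\beta|\ge2$ and $\sum(|\beta|-1)\ge k-1$. The probability that some cluster contains $k$ terminal segments is therefore at most
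\[
p_j=2^j(2\rho)^{k-1}1\{j\ge k\}.
\]

Let $q$ and $\tilde q$ be the densities of the $j$ signs under the two hypotheses, relative to the uniform law. Both are at least $2^{-j}$. For a set $I$ of terminal segments, the corresponding Fourier coefficient of $q$ is
\[
\E\prod_{i\in I}\xi_i=\E_Q\prod_{\text{clusters }\gamma}m_{|I\cap\gamma|},\qquad m_r=\sum_s\pi_s\tau_s^r .
\]
The product is the same under both hypotheses unless some cluster contains $k$ terminal segments. In that case the two products differ by at most $j\omega$. By Parseval's identity,
\[
\chi^2(q,\tilde q)\le2^j\cdot2^j(j\omega p_j)^2\le64^j\omega^2(2\rho)^{2k-2}1\{j\ge k\}.
\]

Kullback--Leibler divergence is at most $\chi^2$ and adds over components. By \eqref{eq:term}, its expectation on the forest event is at most
\[
C\omega^2\rho^{2k-2}n(n/h)^{k-1}\le C\omega^2n(nh/d^2)^{2K-2}.
\]
Pinsker's and Jensen's inequalities give the second term in the proposition. The failure of \eqref{eq:seg}, the cycles and the two approximations contribute at most $1/8+CM/h$. This is at most $1/4$ for large $C_2$.
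\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}
\label{app:pairs}

We use Le Cam's method. Suppose that a target is constant under each of two priors, with values at distance $\delta$, and that the two data laws are within $1/2$ in total variation. Then the minimax risk is at least $\delta/4$. For $M\le c_0d$ and $h=C_2M$, Proposition~\ref{prop:tv} supplies this total variation bound whenever $\omega\le c\zeta$.

\paragraph{The effect distribution.}
Let $\vartheta$ be the argument of a uniformly chosen $k$th root of unity. For $0<\varepsilon\le1/2$, let $\nu$ and $\tilde\nu$ be the laws of $\varepsilon\cos\vartheta$ and $-\varepsilon\cos\vartheta$. Each has $K$ atoms with weights $1/k$ or $2/k$, so both are admissible. Their even moments agree. For odd $r<k$,
\[
\E\cos^r\vartheta=2^{-r}\sum_{i=0}^r\binom ri1\{k\text{ divides }r-2i\}=0 .
\]
So the first $2K-2$ moments agree, and we may take $\omega=2\varepsilon^k$. Since $k$ is odd, the laws differ, and $W_1(\nu,\tilde\nu)=c\varepsilon$ by scaling. Taking $\varepsilon=c\zeta^{1/k}$ gives $\mathcal R\ge c\zeta^{1/(2K-1)}$.

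\paragraph{Separated effects.}
Let $\nu^0$ have weights $\pi_s^0=1/K$ and atoms $\tau_s^0=s/(4K)$. At this point, the Jacobian of $(\pi,\tau)\mapsto(m_0,\dots,m_k)$ is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. By the inverse function theorem, for $0\le t\le c$ there is a pair $(\pi^t,\tau^t)$ within $Ct$ of $(\pi^0,\tau^0)$ whose law $\nu^t$ has the same $m_0,\dots,m_{k-1}$ and has $m_k$ larger by $t$. For small $t$ it is admissible, with gaps at least $1/(8K)\ge\kappa$. All its moments are within $Ct$ of those of $\nu^0$, since the atoms lie in $[0,1/2]$.

The polynomial $\phi(x)=\prod_{u\ne s}(x-\tau_u^0)\prod_u(x-\tau_u^t)$ is monic of degree $k$. Hence
\[
t=\int\phi\,d(\nu^t-\nu^0)=-\pi_s^0\phi(\tau_s^0)\le|\tau_s^t-\tau_s^0| .
\]
Taking $t=c\zeta$ gives $\mathcal R_s\ge c\zeta$.

\paragraph{The parametric bound.}
For any $M$, use the hidden chain above with weights $\pi^0$, and let state $s$ always emit symbol $s$. Compare $\tau^0$ with $\tau^0+\varepsilon n^{-1/2}\one$. The divergence between the data laws is at most $C\varepsilon^2$. For a small constant $\varepsilon$, Le Cam's method gives $\mathcal R,\mathcal R_s\ge cn^{-1/2}$. \qed

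\subsection{Proof of Proposition~\ref{prop:post}}
\label{app:post}

Use the prior for $(\pi^0,\tau^0)$ with $h=C_2M$. For each $s$, the last record lies in $E_s$ with probability $1/(2K)$, and then $q_0(H)$ is the $s$th basis vector. So $Q_0\succeq I/(2K)$.

With two new units, there are at most $3M$ days. Each new unit's last segment has expected length at most two. Any signal day in those segments matches any other given day with probability at most $C/d$. So all those signal days are singleton blocks with probability at least $1-CM/d$.

Modify the pattern by making them singletons in every case. The modified pattern, the treatments and the outcomes are functions of variables independent of the two last segments' states. Labeling the blocks by a uniformly random injection preserves this independence. The resulting law is within $CM/d$ of the true one. \qed

\section{Confounding and embedded records}
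\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Let $W=(A,AY,(1-A)Y)$. By Assumption~\ref{as:obs}, $\E[W\mid Z,H]=w_Z$ for points $w_s$ in the convex set
\[
\Omega=\{x\in\R^3:\kappa\le x_1\le1-\kappa,\ 0\le x_2\le x_1,\ 0\le x_3\le1-x_1\}.
\]
Moreover, $\tau_s=\chi(w_s)$, where $\chi(x)=x_2/x_1-x_3/(1-x_1)$ is smooth near $\Omega$.

Put $\delta=\zeta$ if $M\le c_0d$ and $\delta=n^{-1/2}$ if $M\ge C_0d$. For each $u$ in the grid $(6K)^{-1}\{0,\dots,2K-1\}^3$, the variable $D=u^\top W$ satisfies \eqref{eq:D}, with state means $u^\top w_s$. By \eqref{eq:Delta} or \eqref{eq:rich}, we can estimate $\sum_s\pi_s(u^\top w_s)^r$ for $r\le2K-1$ with expected error $C\delta$. Polynomial interpolation in $u$ then gives all mixed moments of $\sum_s\pi_s\delta_{w_s}$ up to degree $2K-1$, with the same order of error. Fit a probability measure on $\Omega$ with at most $K$ atoms to these moments by minimum distance.

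We use Kergin interpolation \citep{kergin,micchelli}. If $\phi$ is smooth near $\Omega$ and $y_1,\dots,y_J\in\Omega$, then the polynomial
\[
\sum_{i=0}^{J-1}\int_{\Sigma_i}\nabla^i\phi(t_1y_1+\dots+t_{i+1}y_{i+1})[x-y_1,\dots,x-y_i]\,dt
\]
agrees with $\phi$ at every $y_i$. Here $\Sigma_i$ is the standard simplex, with volume $1/i!$. The polynomial's coefficients are bounded in terms of the derivatives of $\phi$, uniformly in the nodes.

Apply this to $\phi=\chi^r$, for $r\le2K-1$, with the at most $2K$ true and fitted atoms as nodes. The image of the fitted measure under $\chi$ then matches the first $2K-1$ moments of $\nu$ with expected error $C\delta$. The first moment is the average effect, and Lemma~\ref{lem:mom} gives the other upper bounds.

The models in Appendix~\ref{app:pairs} satisfy Assumption~\ref{as:obs}. They give the lower bounds for $\nu$ and $\tau_s$, and the bound $cn^{-1/2}$ for the average effect. It remains to prove the bound $c\zeta$ for the average effect.

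Take the priors for $\nu^0$ and $\nu^t$, with $t=c\zeta$. In a state whose sign has mean $x$, let the propensity be $(2+x)/4$, let $Y(0)=0$, and let $Y(1)$ be Bernoulli with mean $1/(2+x)$. Then $(A,Y)$ equals $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities
\[
\frac14,\qquad\frac{1+x}4,\qquad\frac{2-x}4 .
\]
These are affine in $x$ and nonnegative at $x=\pm1$. So $(A,Y)$ can be generated from $\xi$ by a fixed random map, and Proposition~\ref{prop:tv} still applies.

Let $p$ be the monic polynomial of degree $2K$ whose roots are the atoms of $\nu^0$ and $\nu^t$. On those atoms, $1/(2+x)$ equals $\{1-p(x)/p(-2)\}/(2+x)$. The latter is a polynomial of degree $2K-1$ with leading coefficient $-1/p(-2)$. The two average effects therefore differ by $t/|p(-2)|\ge3^{-2K}t$. Le Cam's method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emb}]
Put $\bar\varphi_s=\int\varphi\,df_s$ and $\Sigma=\int\varphi\varphi^\top d\bar f\preceq(K/\kappa)I$. Then $\Gamma_{st}=1+\sigma\bar\varphi_s^\top\bar\varphi_t$, so \eqref{eq:feas} applies. Since $\norm{\bar\varphi_s}_2^2\le1/\kappa$,
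\[
\norm{\ell f_s}^2\le2K+2\bar\varphi_s^\top\Sigma\bar\varphi_s\le C,\qquad
\iint\ell^2\,d\bar f\,d\bar f\le2K^2+2\sigma^2\operatorname{tr}(\Sigma^2)\le Cn .
\]
Lemma~\ref{lem:var} holds with $V=C$. This gives \eqref{eq:Delta}, whose right side is now at most $C\zeta_{\mathrm{emb}}$. Lemma~\ref{lem:mom} gives the upper bounds.

For the lower bounds, use the prior of Appendix~\ref{app:low} with $h=\bar d$, and let $\varphi(x)$ be $\bar d^{1/2}$ times the $x$th basis vector. Since $d_s\ge\bar d/(4K)$,
\[
\int\varphi\varphi^\top df_s=\bar d\diag(f_s)\preceq2KI,\qquad
\Bigl\lVert\sum_sa_s\bar\varphi_s\Bigr\rVert_2^2\ge\sum_s\frac{\bar d\,a_s^2}{4d_s}\ge\frac{\norm a_2^2}4 .
\]
So the assumptions hold. With $h=\bar d$, Proposition~\ref{prop:tv} bounds the total variation by $1/2$ whenever $\omega\le c\zeta_{\mathrm{emb}}$. The first two pairs of Appendix~\ref{app:pairs} then give the claimed bounds.
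\end{proof}

\end{document}
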